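# The zero-error GHZ cost of tripartite pure states under positive partial transpose operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-error cost of a bipartite mixed state under operations with positive partial transpose (PPT) can be computed by semidefinite programming. We ask what it costs to prepare its purification when the purifying system belongs to a third distant party, the currency is the GHZ state, and operations must be PPT across every cut. We answer this for every finite-dimensional tripartite pure state. The asymptotic zero-error cost is the logarithm of the largest of three single-letter semidefinite programs, and can be approximated to additive error $\varepsilon$ in time $\mathrm{poly}(D,\log(1/\varepsilon))$, where $D$ is the total dimension. If one party holds a qubit and another at most a qutrit, the cost is twice the logarithm of the tensor nuclear norm. The optimal PPT rate from GHZ to W states is $1/\log_2(9/4)$, with zero or vanishing error. Unlike its bipartite counterpart, the cost is not additive.

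---

***Introduction.***— The asymptotic manipulation of pure entangled states is well understood for two parties and poorly understood for three [1,2]. Even the number of Greenberger–Horne–Zeilinger (GHZ) states needed per copy of a given tripartite state is unknown in general under local operations and classical communication (LOCC). Allowing an arbitrarily small success probability does not make the problem easy: one instance is then the exponent of matrix multiplication [3].

For bipartite mixed states, a comparable difficulty has been overcome by enlarging LOCC to PPT operations and demanding zero error. Lami, Mele and Regula [4] showed that the resulting entanglement cost is the limit of a rapidly converging hierarchy of semidefinite programs (SDPs).

A bipartite mixed state is a tripartite pure state with one party removed. What happens to the cost when that party is put back? There are now three partial transpositions, and a single protocol must respect all of them. We show that the problem can nevertheless be solved completely. The cost is not determined by the entanglement across the three cuts. Its formula involves the *mixed-state* cost of [4], evaluated on an auxiliary state shared by two of the parties.

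***Zero-error PPT GHZ cost.***— Consider $k\geq 2$ parties with finite-dimensional systems, and let $\Gamma_T$ be the partial transposition on a set $T$ of parties. A channel $\Lambda$ is *PPT* if $\Gamma_T\circ\Lambda\circ\Gamma_T$ is completely positive for every $T$. All LOCC channels are PPT. We write $\psi=|\psi\rangle\langle\psi|$, take logarithms in base 2, and abbreviate $-Y\le X\le Y$ as $\pm X\le Y$.

Let $|G_m\rangle=m^{-1/2}\sum_{i=1}^m|i\cdots i\rangle$. Denote by $M(\psi)$ the least $m$ such that $\Lambda(G_m)=\psi$ for some PPT channel $\Lambda$. The *zero-error PPT GHZ cost* is

$$E_{\rm GHZ}(\psi):=\limsup_{n\to\infty}\frac1n\log M(\psi^{\otimes n}).\tag{1}$$

Since LOCC converts $G_{m'}$ into $G_m$ whenever $m'\ge m$, this is the optimal rate at which copies of $G_2$ are consumed in preparing $\psi$ exactly.

***Prior work.***— Let $E_c(\sigma)$ be the zero-error PPT entanglement cost of a bipartite state, studied by Audenaert, Plenio and Eisert [5] and by Wang and Wilde [6]. The hierarchy of [4] is

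$$\chi_p(\beta):=\min\big\{\operatorname{Tr}S_p:\ \pm S_{i-1}^\Gamma\le S_i\ \ (0\le i\le p),\ \ S_{-1}=\beta\big\}.\tag{2}$$

It is non-decreasing in $p$, starts from $\chi_0(\beta)=\|\beta^\Gamma\|_1$, and converges to $2^{E_c}$ on states. Mele, Sen and Lami [7, Theorem 1] proved that on a bipartite system of total dimension $D'$,

$$E_c(\sigma)=\log\chi_p(\sigma)\qquad\text{for all }p\ge\lfloor D'/2\rfloor.\tag{3}$$

No fixed level suffices in all dimensions [8].

Multipartite PPT operations were investigated by Ishizaka and Plenio. They found the optimal single-copy probability of converting GHZ into W [9] and proved that the asymptotic conversion is irreversible [10], without determining its rate. Lower bounds on GHZ costs follow from relative entropies of entanglement [2,11,12], and LOCC upper bounds from quantum discord [13]. Multipartite versions of the Rains quantity bound the reverse task of GHZ distillation [14]. General pure-state rates are known for asymptotically entanglement-nonincreasing operations, but there they depend only on the entropies across the cuts [15].

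***Main results.***— Let $\psi$ be a pure state on $ABC$, of total dimension $D$. For a party $J\in\{A,B,C\}$, let $\bar J$ be the other two, regarded as a bipartite system, and let $\psi_{\bar J}$ be their marginal. Define

$$\nu_{J,p}(\psi):=\inf_{\beta>0}\ \chi_p(\beta)\,\operatorname{Tr}\big[\psi_{\bar J}\,\beta^{-1}\big],\tag{4}$$

where $\beta$ acts on $\bar J$. We will see that this is an SDP, and that it is multiplicative under tensor products.

**Theorem 1 (Single-letter formula for the GHZ cost).** *For every tripartite pure state $\psi$ of total dimension $D$ and every $p\ge\lfloor D/2\rfloor$,*

$$E_{\rm GHZ}(\psi)=\max_J\ \inf_{\sigma}\Big\{\log\operatorname{Tr}\big[\psi_{\bar J}\,\sigma^{-1}\big]+E_c(\sigma)\Big\}=\max_J\ \log\nu_{J,p}(\psi),\tag{5}$$

*where $\sigma$ ranges over full-rank states on $\bar J$. Moreover, for every $n\ge1$,*

$$0\le\log M(\psi^{\otimes n})-nE_{\rm GHZ}(\psi)\le\log\big(\tfrac32D+8\big).\tag{6}$$

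Without the term $E_c(\sigma)$, the infimum in (5) would equal $2\log\operatorname{Tr}\sqrt{\psi_{\bar J}}$, the bipartite cost across the cut $J:\bar J$. That term is the price of separating the remaining two parties. By (6), the formula also gives the cost of any finite number of copies, up to a constant independent of that number.

For small systems the hierarchy can be eliminated. The *nuclear norm* $\|\psi\|_\pi$ is the least value of $\sum_i|c_i|$ over all expansions $|\psi\rangle=\sum_ic_i|x_i\rangle|y_i\rangle|z_i\rangle$ into product unit vectors [16].

**Corollary 2 (Cost of $2\times2\times n$ and $2\times3\times n$ states).** *If one party holds a qubit and another a system of dimension at most three, then every tripartite pure state satisfies*

$$E_{\rm GHZ}(\psi)=2\log\|\psi\|_\pi.$$

This covers all pure states of three qubits. In arbitrary dimension we have an efficient algorithm.

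**Theorem 3 (Efficient computability).** *Given the amplitudes of a tripartite pure state $\psi$, one can approximate $E_{\rm GHZ}(\psi)$ to additive error $\varepsilon$ in time polynomial in $D$, $\log(1/\varepsilon)$ and the length of the input.*

We next evaluate the cost of the W state, the three-qutrit singlet, and a state on $\mathbb C^4\otimes\mathbb C^3\otimes\mathbb C^3$:

$$|W\rangle=\tfrac1{\sqrt3}\big(|001\rangle+|010\rangle+|100\rangle\big),\qquad|\eta\rangle=\tfrac1{\sqrt6}\sum_{i,j,l}\epsilon_{ijl}|ijl\rangle,$$

$$|\theta\rangle=\tfrac1{\sqrt{12}}\sum_{i\in\mathbb Z_3}\Big(|{*},i,i\rangle+t\,|i+2,i,i+1\rangle+t^{-1}|i+2,i+1,i\rangle\Big).$$

Here $t=(1+\sqrt5)/2$, and $*$ labels a fourth basis vector of $A$.

**Proposition 4 (Exact values and non-additivity).** *The costs of $W$, $\eta$ and $\theta$ are $\log\frac94$, $\log5$ and $\log\frac92$, respectively. For each of these three states, a PPT protocol consuming $\lfloor rn\rfloor$ GHZ states prepares $n$ copies with fidelity at most $2^{-n(E_{\rm GHZ}-r)}$. If $\theta'$ and $\theta''$ are obtained from $\theta$ by the two non-trivial cyclic permutations of the parties, then*

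$$E_{\rm GHZ}(\theta\otimes\theta'\otimes\theta'')=\log81<3\log\tfrac92.$$

Thus PPT operations yield $1/\log(9/4)\approx0.855$ W states per GHZ state, and tolerating any fixed error below one does not improve this rate. The proposition also closes a gap left in [10], where the regularised relative entropy of $\eta$ from the fully PPT states was placed between $\log5$ and $\frac12\log27$. That quantity is a lower bound on $E_{\rm GHZ}$, so it equals $\log5$.

The one-shot part of our argument extends to any number of parties. Call an operator $S$ *fully PPT* if $S^{\Gamma_T}\ge0$ for all $T$, including $T=\emptyset$, and define the robustness

$$R(\psi):=\min\{\operatorname{Tr}S:\ S\ge\psi,\ S\text{ fully PPT}\}.$$

**Theorem 5 (One-shot cost for $k$ parties).** *Every $k$-partite pure state satisfies*

$$R(\psi)\le M(\psi)\le(2^{k-1}-1)R(\psi)+2.$$

*Hence $E_{\rm GHZ}(\psi)=\lim_n\frac1n\log R(\psi^{\otimes n})$.*

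***Discussion and conclusions.***— The zero-error PPT GHZ cost is an operational measure of tripartite pure-state entanglement that is efficiently computable and detects more than the bipartite cuts. For instance, preparing $W$ across any one cut costs $\log(1+2\sqrt2/3)\approx0.96$ ebits, whereas its GHZ cost is about $1.17$. We know of no earlier asymptotic entanglement cost with these properties on all tripartite pure states.

The higher levels of the hierarchy are needed: replacing $E_c$ by the logarithmic negativity makes (5) false, as we show at the end of the Supplemental Material (SM). Additivity, which holds for two parties [4], is lost because different states attain the maximum in (5) at different parties.

Our single-letter formula does not cover mixed tripartite states or pure states of four or more parties. For the latter, Theorem 5 leaves a regularised expression. We also do not determine the vanishing-error cost of a general state.

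## End matter

***The one-shot problem.***— Restricting (4) to PPT operators gives

$$\mu_J(\psi):=\inf\Big\{\operatorname{Tr}\beta\ \operatorname{Tr}\big[\psi_{\bar J}\beta^{-1}\big]:\ \beta>0,\ \beta^\Gamma\ge0\Big\}.$$

If $\beta$ is PPT, the chain $\beta^\Gamma,\beta,\beta^\Gamma,\dots$ is feasible in (2). Therefore

$$\nu_{J,p}(\psi)\le\mu_J(\psi)\qquad\text{for all }p.\tag{7}$$

The first ingredient is that, for a pure target, the constraint coming from one cut can be met by an operator that is a product across that cut and PPT on each side. Such an operator cannot spoil the constraints from the other cuts, so the three solutions can be added.

**Proposition 6.** *Every tripartite pure state satisfies*

$$\max_J\mu_J(\psi)\le M(\psi)\le\mu_A(\psi)+\mu_B(\psi)+\mu_C(\psi)+2.$$

***Many copies.***— The second ingredient is that regularising $\mu_J$ turns the constraint $\beta^\Gamma\ge0$ into the penalty $\chi_p(\beta)$.

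**Proposition 7.** *For all $p\ge0$ and all tripartite pure states $\psi,\varphi$,*

$$\nu_{J,p}(\psi\otimes\varphi)=\nu_{J,p}(\psi)\,\nu_{J,p}(\varphi).\tag{8}$$

*If $\psi$ has total dimension $D$ and $p\ge\lfloor D/2\rfloor$, then for all $n\ge1$,*

$$\nu_{J,p}(\psi)^n\le\mu_J(\psi^{\otimes n})\le(p+2)\,\nu_{J,p}(\psi)^n.\tag{9}$$

Both propositions are proved in the SM, where we also see that $\nu_{J,p}\ge1$.

*Proof of Theorem 1.* The objective in (4) is invariant under rescaling of $\beta$. We can therefore normalise $\beta$ and apply (3). This proves the second equality in (5), and shows that $\nu_{J,p}(\psi)$ is constant for $p\ge\lfloor D/2\rfloor$.

Take $p=\lfloor D/2\rfloor$ and put $\nu=\max_J\nu_{J,p}(\psi)\geq 1$. Proposition 6, applied to $\psi^{\otimes n}$, and (9) give

$$\nu^n\le M(\psi^{\otimes n})\le3(p+2)\nu^n+2\le\big(\tfrac32D+8\big)\nu^n.$$

This proves $E_{\rm GHZ}(\psi)=\log\nu$ and (6). ∎

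*Proof of Theorem 3.* Arrange the amplitudes of $\psi$ in a matrix $K:\mathcal H_J\to\mathcal H_{\bar J}$, so that $KK^\dagger=\psi_{\bar J}$. Rescaling $\beta$ and taking a Schur complement yields

$$\nu_{J,p}(\psi)=\min\left\{\operatorname{Tr}S_p:\ \begin{pmatrix}H&K^\dagger\\K&S_{-1}\end{pmatrix}\ge0,\ \ \operatorname{Tr}H\le1,\ \ \pm S_{i-1}^\Gamma\le S_i\ \ (0\le i\le p)\right\}.$$

Allowing a singular $S_{-1}$ does not change the value, because one can add $\delta\mathbb 1$ to every $S_i$ and let $\delta\to0$.

Take $p=\lfloor D/2\rfloor$. The point $H=\mathbb 1/(2D)$, $S_i=(4D+i+1)\mathbb 1$ satisfies every constraint with margin at least $1/(8D)$. In particular, adding the constraint $\operatorname{Tr}S_p\le(4D+p+2)D$ does not change the optimum. All variables are positive semidefinite and $\operatorname{Tr}S_i$ is non-decreasing in $i$. The feasible set therefore lies in a ball of radius $\mathrm{poly}(D)$ and contains a known ball of radius $1/\mathrm{poly}(D)$.

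The ellipsoid method [17] now solves the three programs in the stated time. Their values are at least one, so taking logarithms increases the error by at most a constant factor. ∎

## Supplemental Material

### I. One-shot dilution

#### A. Partial transposes of pure states

In this subsection vectors need not be normalised. We fix a cut $T:\bar T$.

**Lemma S1.** *Every vector $|\varphi\rangle$ satisfies $\pm\varphi^{\Gamma_T}\le\varphi_T^{\intercal}\otimes\mathbb 1$ and $\pm\varphi^{\Gamma_T}\le\mathbb 1\otimes\varphi_{\bar T}$.*

*Proof.* Write $|\varphi\rangle=(K\otimes\mathbb 1)\sum_i|ii\rangle$, so that $\varphi_T=KK^\dagger$. If $F$ is the swap operator and $\overline K$ the complex conjugate of $K$, then

$$\varphi^{\Gamma_T}=(\overline K\otimes\mathbb 1)F(\overline K\otimes\mathbb 1)^\dagger.$$

The first claim follows from $\pm F\le\mathbb 1$. For the second, exchange $T$ and $\bar T$ and take the full transpose. ∎

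**Lemma S2.** *Let $\beta>0$ act on $\bar T$, and let $\alpha_0$ be the marginal on $T$ of the vector $(\mathbb 1\otimes\beta^{-1/2})|\psi\rangle$, so that $\operatorname{Tr}\alpha_0=\operatorname{Tr}[\psi_{\bar T}\beta^{-1}]$. Then:*

*(a) $\pm\psi^{\Gamma_T}\le(\alpha_0\otimes\beta)^{\Gamma_T}$.*

*(b) If $S\ge\psi$, $S^{\Gamma_T}\ge0$ and $\operatorname{Tr}_TS\le\beta$, then $\operatorname{Tr}[\psi_{\bar T}\beta^{-1}]\le1$.*

*Proof.* For (a), apply the first inequality of Lemma S1 to $(\mathbb 1\otimes\beta^{-1/2})|\psi\rangle$. Then conjugate by $\mathbb 1\otimes\beta^{1/2}$, an operation that commutes with $\Gamma_T$.

For (b), put $|\varphi\rangle=(\mathbb 1\otimes\beta^{-1})|\psi\rangle$ and $x=\langle\varphi|\psi\rangle=\operatorname{Tr}[\psi_{\bar T}\beta^{-1}]$. By the second inequality of Lemma S1,

$$x^2\le\operatorname{Tr}[S\varphi]=\operatorname{Tr}\big[S^{\Gamma_T}\varphi^{\Gamma_T}\big]\le\operatorname{Tr}\big[(\operatorname{Tr}_TS)\,\varphi_{\bar T}\big]\le\operatorname{Tr}[\beta\varphi_{\bar T}]=x.$$

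Hence $x\le1$. ∎

Part (b) plays the role that the inequality of Plenio and Vedral [11] plays for the relative entropy of entanglement.

#### B. From operators to channels

The channel below is that of [5], with a GHZ state in place of a maximally entangled one.

**Lemma S3.** *(a) If $\Lambda$ is a PPT channel, then $\Lambda(G_m)\le S$ for some fully PPT $S$ with $\operatorname{Tr}S=m$. In particular, $R(\psi)\le M(\psi)$.*

*(b) Suppose that $S\ge0$ and that $\pm\psi^{\Gamma_T}\le S^{\Gamma_T}$ for one side $T$ of every non-trivial cut. Then $M(\psi)\le m$ for every integer $m\ge\operatorname{Tr}S+1$.*

*Proof.* (a) The projector $\sum_i|i\cdots i\rangle\langle i\cdots i|$ dominates $G_m$, is fully PPT, and has trace $m$. Let $S$ be its image under $\Lambda$.

(b) Taking full transposes shows that the hypothesis holds for both sides of each cut. It also implies $S^{\Gamma_T}\ge0$ and $\operatorname{Tr}S\ge1$. Put $\tau=S/\operatorname{Tr}S$ and

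$$\Lambda(X)=\operatorname{Tr}[G_mX]\,\psi+\operatorname{Tr}[(\mathbb 1-G_m)X]\,\tau.$$

This is a channel with $\Lambda(G_m)=\psi$. For a non-trivial cut, the eigenvalues $\lambda$ of $G_m^{\Gamma_T}$ lie in $\{0,\pm1/m\}$. Denoting the spectral projectors by $\Pi_\lambda$, we have

$$(\Gamma_T\circ\Lambda\circ\Gamma_T)(X)=\sum_\lambda\operatorname{Tr}[\Pi_\lambda X]\,\big(\lambda\psi^{\Gamma_T}+(1-\lambda)\tau^{\Gamma_T}\big).$$

Each output operator is positive semidefinite, because

$$(1-\lambda)\tau^{\Gamma_T}\ge\tfrac{m-1}m\,\tau^{\Gamma_T}\ge\tfrac1mS^{\Gamma_T}\ge-\lambda\psi^{\Gamma_T}.$$

The map is therefore completely positive. When $T$ contains all parties, complete positivity follows from that of $\Lambda$. ∎

#### C. Three parties: proof of Proposition 6

Let $S$ be optimal for $R(\psi)$. For $\delta>0$, the operator $\beta=\operatorname{Tr}_JS+\delta\mathbb 1$ is PPT, and Lemma S2(b) gives $\operatorname{Tr}[\psi_{\bar J}\beta^{-1}]\le1$. Letting $\delta\to0$ yields $\mu_J(\psi)\le R(\psi)\le M(\psi)$.

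Conversely, set $m=\lfloor\sum_J\mu_J(\psi)\rfloor+2$. Since $m-1>\sum_J\mu_J(\psi)$, there are PPT operators $\beta_J>0$ on $\bar J$ with

$$\sum_J\operatorname{Tr}\beta_J\ \operatorname{Tr}\big[\psi_{\bar J}\beta_J^{-1}\big]\le m-1.$$

Let $\alpha_J$ be the corresponding operators on $J$ from Lemma S2, and put $S=\sum_J\alpha_J\otimes\beta_J$. Every summand is fully PPT, so

$$S^{\Gamma_J}\ge(\alpha_J\otimes\beta_J)^{\Gamma_J}\ge\pm\psi^{\Gamma_J}$$

for each $J$. As $\operatorname{Tr}S\le m-1$, Lemma S3(b) gives $M(\psi)\le m$. ∎

#### D. Any number of parties: proof of Theorem 5

The lower bound is Lemma S3(a). For the upper bound, the new difficulty is that $\alpha_0$ need not be fully PPT when $T$ contains several parties.

Let $S$ be optimal for $R(\psi)$ and fix a non-trivial cut. The operator $\beta=\operatorname{Tr}_TS+\delta\mathbb 1$ is fully PPT on $\bar T$. Define $\alpha_0$ as in Lemma S2. We claim that some fully PPT operator $\alpha$ on $T$ satisfies $\alpha\ge\alpha_0$ and $\operatorname{Tr}\alpha\le1$.

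A large multiple of the identity is strictly feasible for the problem of minimising $\operatorname{Tr}\alpha$, and the minimum is attained by compactness. By conic duality, it equals the supremum of $\operatorname{Tr}[Y\alpha_0]$ over all $Y\ge0$ such that $\operatorname{Tr}[Y\omega]\le\operatorname{Tr}\omega$ for every fully PPT $\omega$ on $T$.

Fix such a $Y$, and put

$$S'=(Y^{1/2}\otimes\mathbb 1)S(Y^{1/2}\otimes\mathbb 1),\qquad|\psi'\rangle=(Y^{1/2}\otimes\mathbb 1)|\psi\rangle.$$

Then $S'\ge\psi'$ and $(S')^{\Gamma_T}\ge0$. For any vector $|v\rangle$ on $\bar T$, the operator $S_v=(\mathbb 1\otimes\langle v|)S(\mathbb 1\otimes|v\rangle)$ is fully PPT on $T$. Hence

$$\langle v|\operatorname{Tr}_TS'|v\rangle=\operatorname{Tr}[YS_v]\le\operatorname{Tr}S_v\le\langle v|\beta|v\rangle.$$

Lemma S2(b) now gives $\operatorname{Tr}[Y\alpha_0]=\operatorname{Tr}[\psi'_{\bar T}\beta^{-1}]\le1$, which proves the claim.

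The operator $\alpha\otimes\beta$ is fully PPT and has trace at most $R(\psi)+O(\delta)$. By Lemma S2(a) and $\alpha^\intercal\ge\alpha_0^\intercal$, its partial transpose on $T$ dominates $\pm\psi^{\Gamma_T}$. Add these operators over the $2^{k-1}-1$ cuts. For small $\delta$, Lemma S3(b) applies with $m=\lfloor(2^{k-1}-1)R(\psi)\rfloor+2$.

Finally, $R$ is submultiplicative, so the limit in the theorem exists by Fekete's lemma. ∎

### II. Removing the regularisation: proof of Proposition 7

#### A. Dual expression and multiplicativity

We use two facts from [4]. The first is that

$$\pm X\le Y,\quad\pm X'\le Y'\quad\Longrightarrow\quad\pm X\otimes X'\le Y\otimes Y'.\tag{S1}$$

The second is the dual of (2), which we take in the form of [7, Eq. (8)]. It reads $\chi_p(\beta)=\max_{Z\in\mathcal D_p}\operatorname{Tr}[\beta Z]$, where

$$\mathcal D_p:=\big\{Z_0:\ \exists\,Z_1,\dots,Z_p\text{ with }\pm Z_i^\Gamma\le Z_{i+1}\ \ (0\le i\le p),\ \ Z_{p+1}=\mathbb 1\big\}.$$

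This set is convex and compact, contains $\mathbb 1$, and is closed under tensor products by (S1). Related tensor-stable relaxations of the PPT set are used in [18,19].

**Lemma S4.** *With $\rho=\psi_{\bar J}$,*

$$\nu_{J,p}(\psi)=\max\Big\{\big\|\sqrt\rho\sqrt Z\big\|_1^2:\ Z\in\mathcal D_p,\ Z\ge0\Big\}.\tag{S2}$$

*In particular, $\nu_{J,p}(\psi)\ge(\operatorname{Tr}\sqrt\rho)^2\ge1$.*

*Proof.* Optimising over the scale of $\beta$ shows that

$$2\sqrt{\nu_{J,p}(\psi)}=\inf_{\beta>0}\ \max_{Z\in\mathcal D_p}\big(\operatorname{Tr}[\beta Z]+\operatorname{Tr}[\rho\beta^{-1}]\big).$$

The objective is continuous, convex in $\beta$ and affine in $Z$, and $\mathcal D_p$ is compact. Sion's minimax theorem [20] allows us to exchange the two optimisations.

If $\langle v|Z|v\rangle<0$ for some $v$, the infimum over $\beta$ is $-\infty$, as is seen by taking $\beta=\mathbb 1+s|v\rangle\langle v|$ with $s\to\infty$. If $Z\ge0$, Alberti's variational formula for the fidelity [21] states that the infimum equals $2\|\sqrt\rho\sqrt Z\|_1$. This proves (S2). The last claim follows by choosing $Z=\mathbb 1$. ∎

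Tensoring optimisers of (S2) shows that $\nu_{J,p}$ is supermultiplicative. Tensoring feasible points of (4) shows that it is submultiplicative, since $\chi_p(\beta\otimes\beta')\le\chi_p(\beta)\chi_p(\beta')$ by (S1). This proves (8). Together with (7), it gives the first inequality in (9).

#### B. A PPT majorant of a tensor power

We now replace $\beta^{\otimes n}$ by a larger PPT operator whose trace is governed by the zero-error cost. The same exchange is used for the relative entropy in [22, Lemma S1]. The sum below is a variant of the one used in [4] to bound the cost from above.

Fix $\beta>0$ and $p\ge\lfloor D/2\rfloor$, and let $S_{-1}=\beta,S_0,\dots,S_{p+1}$ be optimal for $\chi_{p+1}(\beta)$. As observed in [7], Eq. (3) forces equality throughout

$$\chi_p(\beta)\le\operatorname{Tr}S_p\le\operatorname{Tr}S_{p+1}=\chi_{p+1}(\beta).$$

The positive semidefinite operator $S_{p+1}-S_p^\Gamma$ thus has zero trace, and so $S_p^\Gamma=S_{p+1}\ge0$.

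Put $X_i=S_i^{\otimes n}$. Then $\pm X_{i-1}^\Gamma\le X_i$ by (S1). Also, $X_p^\Gamma\ge0$ and $\operatorname{Tr}X_i\le\chi_p(\beta)^n$ for all $i\le p$. Define

$$\beta_n:=X_{-1}+X_0^\Gamma+X_1+X_2^\Gamma+\cdots,$$

where the sum stops at index $p$ and the terms of even index are partially transposed. Grouping consecutive terms gives

$$\beta_n-\beta^{\otimes n}=(X_0^\Gamma+X_1)+(X_2^\Gamma+X_3)+\cdots\ge0,$$

$$\beta_n^\Gamma=(X_{-1}^\Gamma+X_0)+(X_1^\Gamma+X_2)+\cdots\ge0.$$

In either line, an unpaired last term is $X_p^\Gamma\ge0$. Hence $\beta_n$ is feasible for $\mu_J(\psi^{\otimes n})$, and $\beta_n^{-1}\le(\beta^{-1})^{\otimes n}$. It follows that

$$\mu_J(\psi^{\otimes n})\le(p+2)\Big(\chi_p(\beta)\operatorname{Tr}\big[\psi_{\bar J}\beta^{-1}\big]\Big)^n.$$

Taking the infimum over $\beta$ completes the proof of (9). ∎

From now on, $\nu_J$ denotes the value of $\nu_{J,p}$ for $p\ge\lfloor D/2\rfloor$.

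### III. The nuclear norm: proof of Corollary 2

For $\beta>0$ on $\bar J$, we again write $|\varphi\rangle=(\mathbb 1\otimes\beta^{-1})|\psi\rangle$ and

$$x=\operatorname{Tr}[\psi_{\bar J}\beta^{-1}]=\langle\varphi|\psi\rangle=\langle\varphi|\mathbb 1\otimes\beta|\varphi\rangle.$$

*Upper bound, in any dimension.* Let $|\psi\rangle=\sum_ic_i|a_i\rangle|u_i\rangle$, with $c_i>0$, unit vectors $a_i$ on $J$, and product unit vectors $u_i$ on $\bar J$. Put $c=\sum_ic_i$. The operator $\beta=\sum_ic_i|u_i\rangle\langle u_i|+\delta\mathbb 1$ is separable, hence PPT. By Cauchy–Schwarz,

$$x^2\le c\sum_ic_i|\langle\varphi|a_i,u_i\rangle|^2\le c\,x.$$

Thus $x\le c$, and letting $\delta\to0$ gives $\mu_J(\psi)\le c^2$. Consequently $\nu_J\le\mu_J\le\|\psi\|_\pi^2$ for every $J$.

*Lower bound.* Suppose that $\dim B=2$ and $\dim C\le3$. Every PPT operator $\beta>0$ on $BC$ is then separable [23], say $\beta=\sum_iq_i|u_i\rangle\langle u_i|$ with $q_i>0$ and product unit vectors $u_i$. Setting $|b_i\rangle=(\mathbb 1\otimes\langle u_i|)|\varphi\rangle$, we obtain

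$$|\psi\rangle=(\mathbb 1\otimes\beta)|\varphi\rangle=\sum_iq_i|b_i\rangle|u_i\rangle,\qquad\sum_iq_i\|b_i\|^2=x.$$

Therefore $\|\psi\|_\pi^2\le(\sum_iq_i\|b_i\|)^2\le x\operatorname{Tr}\beta$, and so $\mu_A(\psi)\ge\|\psi\|_\pi^2$.

It remains to show that $\nu_A\ge\mu_A$. Let $\beta>0$ be arbitrary, and let $N\geq 0$ be the negative part of $\beta^\Gamma$. On a bipartite system of minimal local dimension $d$, every $N\ge0$ is dominated by a PPT operator $N'$ with $\operatorname{Tr}N'\le d\operatorname{Tr}N$ [24,4]. Here $d\le2$. The operator $\beta'=\beta+(N')^\Gamma$ is then PPT, dominates $\beta$, and satisfies

$$\operatorname{Tr}\beta'\le\operatorname{Tr}\beta+2\operatorname{Tr}N=\|\beta^\Gamma\|_1.$$

Hence $\mu_A\le\nu_{A,0}\le\nu_A$. Theorem 1 concludes the proof. ∎

### IV. Examples: proof of Proposition 4

Upper bounds come from (4). There we may use any $\beta\ge0$ whose support contains that of $\psi_{\bar J}$, with the inverse taken on the support, by passing to $\beta+\delta\mathbb 1$ and letting $\delta\to0$. The lower bounds and the fidelity estimates come from the next lemma.

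**Lemma S5.** *Suppose that $Y\ge\psi_{\bar J}$ and $\|Y^\Gamma\|_\infty\le1/\lambda$. Then every PPT channel satisfies $\operatorname{Tr}[\Lambda(G_m)\psi^{\otimes n}]\le m\lambda^{-n}$. In particular, $E_{\rm GHZ}(\psi)\ge\log\lambda$.*

*Proof.* Take $S$ from Lemma S3(a). The operator $\omega=\operatorname{Tr}_JS$ is PPT and has trace $m$. Using $S^{\Gamma_J}\ge0$ and Lemma S1,

$$\operatorname{Tr}[\Lambda(G_m)\psi^{\otimes n}]\le\operatorname{Tr}[S\psi^{\otimes n}]\le\operatorname{Tr}\big[\omega\,\psi_{\bar J}^{\otimes n}\big]\le\operatorname{Tr}\big[\omega^\Gamma(Y^\Gamma)^{\otimes n}\big]\le m\lambda^{-n}.\qquad∎$$

#### A. The W state and the singlet

Both density operators are invariant under permutations of the parties, so it suffices to consider $J=A$.

Let $|\Psi^\pm\rangle=(|01\rangle\pm|10\rangle)/\sqrt2$, so that $W_{BC}=\frac13|00\rangle\langle00|+\frac23\Psi^+$. The state

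$$\beta=\tfrac19\big(4|00\rangle\langle00|+4\Psi^++|11\rangle\langle11|\big)$$

is PPT and gives $\nu_A(W)\le9/4$. For $Y=W_{BC}+\frac29\Psi^-$, the eigenvalues of $Y^\Gamma$ are $\frac49,\frac49,\frac49,-\frac19$. Lemma S5 applies with $\lambda=9/4$.

For the singlet, $\eta_{BC}=(\mathbb 1-F)/6$ has rank three. Here $F^\Gamma=3\Phi$, with $\Phi$ the maximally entangled state of two qutrits. The operator $|\eta_{BC}^\Gamma|=(\mathbb 1+\Phi)/6$ is PPT and has trace $5/3$, so $\chi_p(\eta_{BC})\le5/3$ for all $p$. Taking $\beta=\eta_{BC}$ gives $\nu_A(\eta)\le5$. On the other hand,

$$Y=\tfrac1{15}(3\cdot\mathbb 1-2F)\ge\eta_{BC},\qquad Y^\Gamma=\tfrac15(\mathbb 1-2\Phi),$$

and Lemma S5 applies with $\lambda=5$.

By Hadamard's determinant inequality, $|\eta\rangle$ has overlap at most $1/\sqrt6$ with any product unit vector, so $\|\eta\|_\pi^2\ge6$. Corollary 2 therefore does not extend to three qutrits.

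#### B. Violation of additivity

The marginal of $\theta$ on $BC$ is

$$\theta_{BC}=\tfrac1{12}\Big(\sum_{i,j}|ii\rangle\langle jj|+\sum_i|v_i\rangle\langle v_i|\Big),\qquad|v_i\rangle=t|i,i+1\rangle+t^{-1}|i+1,i\rangle.$$

It belongs to a known family of PPT entangled states [25]. It is invariant under $\Gamma$, and since $t^2+t^{-2}=3$ it is a rank-four projector divided by four. The choice $\beta=\theta_{BC}$ and Lemma S4 give $\nu_A(\theta)=4$.

On $AC$, use the orthonormal basis

$$e_j=|{*},j\rangle,\quad f_j=|j-1,j+1\rangle,\quad g_j=|j+1,j-1\rangle,\quad h_j=|j,j\rangle\qquad(j\in\mathbb Z_3).$$

Then $\theta_{AC}=P/3$, where $P$ projects onto the span of the three unit vectors $(e_j+tf_j+t^{-1}g_j)/2$. Let $Q$ project onto the span of the four unit vectors $(e_j-f_j+g_j)/\sqrt3$ and $(h_0+h_1+h_2)/\sqrt3$. Since $t-t^{-1}=1$, we have $PQ=0$.

Put $U=\sum_j(e_jf_j^\dagger+f_je_j^\dagger)$ and $V=\sum_j(f_jg_j^\dagger+g_jf_j^\dagger)$. Transposing $C$ gives

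$$U^\Gamma=\sum_j(e_jg_j^\dagger+g_je_j^\dagger),\qquad V^\Gamma=\sum_{i\ne j}h_ih_j^\dagger.$$

The off-diagonal part of $4P$ is $tU+t^{-1}U^\Gamma+V$, while

$$L:=\mathbb 1-3Q=U-U^\Gamma+V-V^\Gamma.$$

Consequently,

$$P^\Gamma=P-\tfrac14L,\qquad Q^\Gamma=Q+\tfrac23L.$$

The state $\beta=\frac29P+\frac1{12}Q$ is therefore invariant under $\Gamma$, and gives $\nu_B(\theta)\le9/2$. Next, take

$$Y=\tfrac13P+\tfrac1{15}(\mathbb 1-P-Q)\ge\theta_{AC}.$$

We find $Y^\Gamma=Y-L/9$. Its eigenvalue is $2/9$ on the ranges of $P$ and $Q$, and $-2/45$ on their orthogonal complement. Lemma S5 applies with $\lambda=9/2$.

The vector $|\theta\rangle$ is unchanged if we exchange $B$ and $C$ and relabel $i\mapsto-i$ on all three systems, keeping $*$ fixed. Thus $\nu_C(\theta)=\nu_B(\theta)$. Theorem 1 now yields

$$(\nu_A,\nu_B,\nu_C)(\theta)=\big(4,\tfrac92,\tfrac92\big),\qquad E_{\rm GHZ}(\theta)=\log\tfrac92.$$

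By (8), $\nu_J(\theta\otimes\theta'\otimes\theta'')=4\cdot(9/2)^2=81$ for every $J$. This completes the proof of Proposition 4. ∎

#### C. The logarithmic negativity does not suffice

Consider the following purification of a state studied by Wang and Duan [26]:

$$|\xi\rangle=\tfrac12\sum_{j=1,2}|j\rangle\big(|0j\rangle-|j0\rangle\big).$$

Put $Z=4\xi_{BC}$, $|s\rangle=|11\rangle+|22\rangle$ and $\Delta=\sum_{j=1,2}(|0j\rangle\langle0j|+|j0\rangle\langle j0|)$. Then

$$Z^\Gamma=\Delta-|00\rangle\langle s|-|s\rangle\langle00|,\qquad\|Z^\Gamma\|_1=4+2\sqrt2.$$

The choice $\beta=\xi_{BC}$ gives $\nu_{A,0}(\xi)\le2+\sqrt2$. However, $Z_1=\Delta+|00\rangle\langle00|+|s\rangle\langle s|$ satisfies $\pm Z^\Gamma\le Z_1$ and $\|Z_1^\Gamma\|_\infty=1$. Hence $Z\in\mathcal D_1$, and (S2) gives $\nu_{A,1}(\xi)\ge4$.

Let $\Xi$ be the tensor product of $\xi$ and its two cyclic permutations. By (8), $\nu_{J,p}(\Xi)=\nu_{A,p}(\xi)\,\nu_{B,p}(\xi)\,\nu_{C,p}(\xi)$ for every $J$. Each factor is non-decreasing in $p$, and the first increases strictly from $p=0$ to $p=1$. Therefore

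$$E_{\rm GHZ}(\Xi)>\max_J\log\nu_{J,0}(\Xi).$$

The right-hand side is what (5) would give with the logarithmic negativity in place of $E_c$.
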